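\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\bH}{\mathbf H}
\newcommand{\h}{\mathsf h}
\newcommand{\E}{\mathbb E}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Capacity of a Class of Interference Channels with Generalized Feedback, with Applications to Fading Links and Intermittent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We first determine the capacity region of every two-user discrete memoryless interference channel with generalized feedback that meets three conditions. The law of the feedback signals factors given a part that both senders observe; each sender affects the other receiver only through these signals; and each receiver's output, with its own sender's input, determines them. The region is single-letter, with bounded auxiliary alphabets. Without the third condition, our bounds differ by at most a conditional entropy. Next, we consider injective deterministic channels, linear or not, whose forward links and intermittent feedback links are driven by an arbitrary finite i.i.d.\ state. We obtain the exact capacity region when the decoders know the state and the encoders learn it with unit delay. Under the same state knowledge, we give a single-letter region within $cm$ bits of the capacity region of the $m$-antenna Gaussian channel with independent noises and intermittent feedback. This holds for every i.i.d.\ fading law with a finite logarithmic moment, and $c$ is an absolute constant.
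\end{abstract}

\section{Introduction}

Two senders that share a medium, each with its own receiver, form an interference channel (IC). One of the few families with a known capacity region is the injective deterministic class of El Gamal and Costa \cite{EGC82}. In this class, a receiver that knows its own sender's input can recover the interference. Han--Kobayashi rate splitting \cite{HK81} is then optimal, with the interfering signal as the public codeword. Suh and Tse \cite{ST11} solved the same class with perfect output feedback.

Feedback is seldom perfect, and the IC with generalized feedback (IC-GF) lets each sender observe an arbitrary channel output (see, e.g., \cite{YT11}). Karakus, Wang and Diggavi studied output feedback that is erased at random. They solved the linear deterministic model \cite{KWD13} and approximated the scalar Gaussian one \cite{KWD15}. Zaidi \cite{Z14}, whose paper is our starting point, proposed to combine rate splitting with noisy network coding for the IC-GF, and applied this to injective channels with intermittent feedback. The forward links in these intermittent models are constant.

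When the forward links vary too, a sender learns only afterwards which part of its signal has interfered. The interference can then no longer serve as a public codeword. The published exact results that we know of concern linear channels with particular state laws, such as symmetric bursty interference \cite{WSDV13} and binary fading with i.i.d.\ or specially correlated links \cite{VMA14,VC16}. For multi-antenna Gaussian channels with generic fading, the degrees of freedom are known \cite{VV12,VV13,TMPS13}. For scalar channels, Sebastian, Karakus and Diggavi \cite{SKD17} obtained a capacity gap that depends on the fading law and is infinite when that law has an atom at zero.

In this paper, we first identify a class of IC-GFs, which we call injective, and determine its capacity region (Theorem~\ref{th:cap}). The class is defined by three structural conditions. It contains nonlinear channels, channels with random interference, and some channels with a state that the decoders are not told. The code splits no message. Each sender selects its symbols according to the feedback it has seen, and the capacity formula has one bound for each way in which a decoder's guess of the feedback can be wrong.

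Next, we let an arbitrary finite i.i.d.\ state drive both the forward links and the feedback links of the El Gamal--Costa channel. We assume that the decoders know the state and that the encoders learn it with unit delay, and we obtain the exact region (Theorem~\ref{th:det}). For linear deterministic channels with random gains it is a linear program. For general random matrices, linear codes can be strictly suboptimal. Under the same state knowledge, we also approximate Gaussian channels with independent noises to within a constant per antenna, uniformly over i.i.d.\ fading laws with a finite logarithmic moment (Theorem~\ref{th:gauss}).

Several ideas come from earlier work. Mapping observations at random, without decoding them uniquely, is from \cite{ADT11,LKEC11}. Forwarding the interference that both senders know is from \cite{KWD13,Z14}. Deriving a shared codeword from an undecoded common observation is the cooperative binning of Kolte, \"Ozg\"ur and Permuter \cite{KOP16}. The use of past interference as common information appears in \cite{MAT12,VMA14}, and its entropy is treated as a cost in \cite{BE14}. The converse uses a conditional independence argument in the manner of Willems \cite{W82}.

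\section{Problem Setup}

We use the notation of \cite{Z14}. A memoryless IC-GF has finite alphabets and a transition law $p(y_1,y_2,y_3,y_4|x_1,x_2)$. For $k=1,2$, Encoder $k$ sends $X_k$ and observes $Y_k$, and Decoder $k$ observes $Y_{k+2}$. The messages $W_1,W_2$ are independent, and $W_k$ is uniform on a set of size $\lceil 2^{nR_k}\rceil$. Logarithms are to base $2$.

\begin{definition}
A code of length $n$ consists of encoders $X_{k,i}=\phi_{k,i}(W_k,Y_k^{i-1})$ and decoders $\hat W_k=\psi_k(Y_{k+2}^n)$. A nonnegative pair $(R_1,R_2)$ is achievable if some sequence of codes has $\max_k\Pr[\hat W_k\ne W_k]\to0$. The capacity region $\mc C$ is the closure of the set of achievable pairs.
\end{definition}

Appending a function of $(X_k,Y_k)$ to $Y_k$ leaves $\mc C$ unchanged. Replacing $Y_k$ by such a function cannot enlarge it.

A \emph{common part} is a variable $Y_0=\kappa_1(Y_1)=\kappa_2(Y_2)$, where the maps $\kappa_1,\kappa_2$ agree with probability one for every input pair. A constant is always a common part.

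\begin{definition}\label{def:class}
An IC-GF with common part $Y_0$ is \emph{separable} if it satisfies (C1) and (C2). It is \emph{injective} if it also satisfies (C3).
\begin{itemize}
\item[(C1)] For some nonnegative functions $g_1,g_2$,
\[
p(y_1,y_2|x_1,x_2)=g_1(x_1,y_1)\,g_2(x_2,y_2)\,\mathbf 1\{\kappa_1(y_1)=\kappa_2(y_2)\}.
\]
\item[(C2)] For $k=1,2$ and some transition law $p_k$,
\[
p(y_1,y_2,y_{k+2}|x_1,x_2)=p(y_1,y_2|x_1,x_2)\,p_k(y_{k+2}|x_k,y_1,y_2).
\]
\item[(C3)] For $k=1,2$, the pair $(Y_1,Y_2)$ is a function of $(X_k,Y_{k+2})$.
\end{itemize}
\end{definition}

For example, the El Gamal--Costa channel without feedback is injective: take $Y_0$ constant, and let $Y_k$ be the interference that Encoder $k$ causes.

\section{Interference Channel with Generalized Feedback}

\subsection{Inner Bound}

Fix a common part $Y_0$. Write $\mc P$ for the family of joint laws
\begin{equation}\label{eq:law}
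P(v_0)\,P(v_1,x_1|v_0)\,P(v_2,x_2|v_0)\,p(y_1,y_2,y_3,y_4|x_1,x_2)
\end{equation}
in which $V=(V_0,V_1,V_2)$ takes finitely many values. Let
\[
\mc A=\big\{\emptyset,\ \{0\},\ \{0,1\},\ \{0,2\},\ \{0,1,2\}\big\}.
\]
For $A\in\mc A$, put $A^c=\{0,1,2\}\setminus A$, $V_A=(V_j)_{j\in A}$ and $Y_A=(Y_j)_{j\in A}$. Set
\[
I_k(A)=I(X_k,V_{A^c};Y_{k+2},Y_A|V_A),\qquad
\Gamma_k(A)=H(Y_{A^c}|V,X_k,Y_{k+2},Y_A).
\]
By the chain rule,
\begin{equation}\label{eq:diff}
I_k(A)-\Gamma_k(A)=H(Y_{k+2},Y_A|V_A)-H(Y_{k+2},Y_1,Y_2|V,X_k).
\end{equation}
Let $\mc R^{\rm in}$ consist of the nonnegative pairs that satisfy, for some law in $\mc P$,
\[
R_k\le\min_{A\in\mc A}\big(I_k(A)-\Gamma_k(A)\big)^+,\qquad k=1,2.
\]

\begin{theorem}\label{th:in}
For every IC-GF and every common part, $\mc R^{\rm in}\subseteq\mc C$.
\end{theorem}

\textbf{Proof:} See Section~\ref{sec:ach}.

\subsection{Capacity Region}

Let $\mc R$ consist of the nonnegative pairs that satisfy, for some law in $\mc P$,
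\begin{equation}\label{eq:cap}
R_k\le\min_{A\in\mc A}I(X_k,V_{A^c};Y_{k+2},Y_A|V_A),\qquad k=1,2.
\end{equation}
Also let $\delta_k=\max_{P(x_1,x_2)}H(Y_1,Y_2|X_k,Y_{k+2})$.

\begin{theorem}\label{th:cap}
The capacity region of an injective IC-GF is
\[
\mc C=\mc R.
\]
For any separable IC-GF we have $\mc C\subseteq\mc R$, and $(R_1,R_2)\in\mc R$ implies $((R_1-\delta_1)^+,(R_2-\delta_2)^+)\in\mc C$. In the definition of $\mc R$ it suffices to take $|\mc V_0|\le|\mc X_1||\mc X_2|+9$ and $|\mc V_k|\le|\mc X_k|+9$ for $k=1,2$.
\end{theorem}

\textbf{Proof:} We have $\Gamma_k(A)\le\delta_k$, and (C3) gives $\delta_k=0$. The achievability claims therefore follow from Theorem~\ref{th:in}. Section~\ref{sec:conv} proves the outer bound and the cardinality bounds.

\subsection{Comments}

\begin{remark}
In the code, $V_0$ is a random function of the past of $Y_0$, and $V_k$ is a random function of the past of $Y_k$. The message enters only in the choice of $X_k$. A decoder tests a message together with a guess of the feedback sequences, and $A$ lists the sequences that it has guessed correctly so far. In the converse, $V_j$ is the past of $Y_j$ itself, and $A$ lists the sequences that a genie gives to the decoder. This is why the same five expressions occur on both sides.
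\end{remark}

\begin{remark}
Theorem~\ref{th:in} allows compression at the senders, since it can be applied after $Y_k$ is replaced by a function of $(X_k,Y_k)$. The term $\Gamma_k(A)$ is then the counterpart of the compression penalty in \cite{LKEC11}. The gap $\delta_k$ plays a role similar to that of the Telatar--Tse gap \cite{TT07} for channels without feedback.
\end{remark}

\section{Time-Varying Injective IC with Intermittent Feedback}\label{sec:tv}

Let $S=(S_0,S_1,S_2)$ be a finite state, i.i.d.\ over time and independent of the messages. Its components have an arbitrary joint law, with $S_1,S_2\in\{0,1\}$. The channel is
\begin{equation}\label{eq:model}
T_k=t_k(X_k,S),\qquad Y_3=f_3(X_1,T_2,S),\qquad Y_4=f_4(X_2,T_1,S),
\end{equation}
where $f_3$ and $f_4$ are one-to-one in their second argument. For any variable $Z$, the product $S_kZ$ denotes $Z$ if $S_k=1$ and a constant otherwise. After each channel use, Encoder $k$ learns $S$ and $S_kY_{k+2}$. Decoder $k$ knows $Y_{k+2}^n$ and $S^n$. Following \cite{Z14}, we write $\tilde T_1=S_2T_1$ and $\tilde T_2=S_1T_2$.

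\subsection{Capacity Region}

Take $(U,V_1,V_2,X_1,X_2)$ independent of $S$, with law $P(u)P(v_1,x_1|u)P(v_2,x_2|u)$, and put $\alpha_k=H(T_k|U,V_k,S)$. Let $\mc R_{\rm det}$ consist of the nonnegative pairs that satisfy, for some such law,
\begin{subequations}\label{eq:det}
\begin{align}
R_1&\le H(Y_3|S)-\alpha_2,\label{eq:d1}\\
R_1&\le H(Y_3,\tilde T_1,\tilde T_2|U,S)-\alpha_2,\label{eq:d2}\\
R_1&\le H(Y_3,T_1,\tilde T_2|U,V_1,S)-\alpha_2,\label{eq:d3}\\
R_1&\le H(Y_3,\tilde T_1|T_2,U,S),\label{eq:d4}\\
R_1&\le H(Y_3,T_1|T_2,U,V_1,S),\label{eq:d5}
\end{align}
\end{subequations}
together with the five bounds on $R_2$ obtained by the exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$.

\begin{theorem}\label{th:det}
With the state known to the decoders, and with unit delay to both encoders, the channel \eqref{eq:model} with intermittent feedback has capacity region $\mc R_{\rm det}$.
\end{theorem}

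\textbf{Proof:} Given $(X_1,S)$, the variables $S_1Y_3$ and $\tilde T_2$ determine each other, and $T_1$ is known. The same holds for user 2. We may therefore take
\[
Y_0=(S,\tilde T_1,\tilde T_2),\qquad Y_1=(Y_0,T_1),\qquad Y_2=(Y_0,T_2),
\]
with $(Y_{k+2},S)$ as the output of Decoder $k$. The law of the feedback given the inputs is
\[
p(s)\,\mathbf 1\{t_1=t_1(x_1,s),\ \tilde t_1=s_2t_1\}\,\mathbf 1\{t_2=t_2(x_2,s),\ \tilde t_2=s_1t_2\},
\]
so (C1) holds. Condition (C2) follows from \eqref{eq:model}, and (C3) from the injectivity of $f_3,f_4$.

It remains to evaluate \eqref{eq:diff} for $k=1$. Its last term is $H(S)+\alpha_2$, and $H(S)$ cancels against the first term. The sets $\emptyset$, $\{0\}$ and $\{0,1\}$ give \eqref{eq:d1}--\eqref{eq:d3}. For the other two sets, expand the first term starting with $T_2$, which cancels $\alpha_2$. The conditioning on $V_2$ can then be dropped, because $(V_1,X_1)$ is independent of $(V_2,T_2)$ given $(U,S)$. This gives \eqref{eq:d4} and \eqref{eq:d5}. \eop

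\begin{remark}[Other information patterns]\label{rem:other}
The proof allows $\tilde T_k$ to be any function of $(T_k,S)$ that the other encoder observes. It also covers encoders that see some function of the current state before transmitting: regard as the input the map from that observation to the transmitted symbol.

If the decoders are not told $S$, the channel is still separable, with $\delta_k\le H(S)$. It is still injective if $S$ is a function of $(X_k,Y_{k+2})$ for both $k$, as can happen with a noise common to the two receivers \cite{D80}. The capacity region is then \eqref{eq:det}, with $H(Y_3|S)$ in \eqref{eq:d1} replaced by $H(Y_3)-H(S)$, and likewise for user 2.
\end{remark}

\begin{remark}
The model of \cite{Z14} has constant forward links and decoders that are not told $(S_1,S_2)$. Theorem~\ref{th:cap} determines its capacity region to within $H(S_1,S_2)\le2$ bits per user. We do not use the region of \cite[Theorem~2]{Z14}, which is too large as printed. For $Y_3=Y_4=X_1+X_2$ modulo $2$ and $\Pr[S_k=1]=1/3$, it contains $(2/3,2/3)$, as one sees with uniform inputs and zero public rates. But both decoders observe the same bit, so $R_1+R_2\le1$.
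\end{remark}

\subsection{Linear Deterministic IC with Random Links}

Let the inputs lie in $\mathbb F^m$ for a finite field $\mathbb F$, and let
\begin{equation}\label{eq:lin}
Y_3=\bH_{11}X_1+\bH_{12}X_2,\qquad Y_4=\bH_{22}X_2+\bH_{21}X_1,
\end{equation}
where the matrices are arbitrary functions of $S$. Thus $T_1=\bH_{21}X_1$ and $T_2=\bH_{12}X_2$.

Let $E_1,E_2\in\mathbb F^m$ be conditionally independent given a variable $Q$, and let $G_1,G_2$ be uniform on $\mathbb F^m$. Take $S$, $G_1$, $G_2$ and $(Q,E_1,E_2)$ mutually independent. With $\h(\cdot|C)=H(\cdot|S,C)$, define $\rho_1$ as the least of
\begin{subequations}\label{eq:rho}
\begin{align}
&\h(\bH_{11}G_1+\bH_{12}G_2)-\h(\bH_{12}E_2|Q),\label{eq:r1}\\
&\h(\bH_{11}E_1+\bH_{12}G_2,\ \bH_{21}E_1,\ S_1\bH_{12}G_2|Q)-\h(\bH_{12}E_2|Q),\label{eq:r2}\\
&\h(\bH_{11}G_1,\ S_2\bH_{21}G_1),\label{eq:r3}\\
&\h(\bH_{11}E_1,\ \bH_{21}E_1|Q),\label{eq:r4}
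\end{align}
\end{subequations}
and define $\rho_2$ symmetrically. Let $\mc R_{\rm lin}$ be the union of the rectangles $[0,\rho_1^+]\times[0,\rho_2^+]$ over all laws of $(Q,E_1,E_2)$ with $Q$ finite.

\begin{corollary}\label{cor:lin}
Under the assumptions of Theorem~\ref{th:det}, the channel \eqref{eq:lin} has capacity region $\mc R_{\rm lin}$.
\end{corollary}

\textbf{Proof:} Let $L$ be a linear map determined by $S$, and let $G$ be uniform and independent of $(S,C,\xi,E)$. Then $E+G$ is uniform and independent of $(S,C,\xi)$, so
\begin{equation}\label{eq:dither}
\h(L(\xi,E)|C)=\h(L(\xi,E+G)|C,G)\le\h(L(\xi,G)|C).
\end{equation}

Given a law in \eqref{eq:det}, take $Q=(U,V_1,V_2)$ and $E_k=X_k$. Then $\alpha_2=\h(\bH_{12}E_2|Q)$, and \eqref{eq:d5} equals \eqref{eq:r4}. The right side of \eqref{eq:d4} is $\h(\bH_{11}X_1,S_2\bH_{21}X_1|U)$. By \eqref{eq:dither}, the right sides of \eqref{eq:d1}, \eqref{eq:d3} and \eqref{eq:d4} are at most \eqref{eq:r1}, \eqref{eq:r2} and \eqref{eq:r3}.

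Conversely, take $U=Q$, $V_k=G_k$ and $X_k=E_k+G_k$. The same four bounds become \eqref{eq:rho}. The bound \eqref{eq:d2} is implied by \eqref{eq:d1}, since the inputs are independent of $U$. \eop

Now consider the shift model of \cite{ADT11}, with random gains $n_{kl}$ determined by $S$. Here $\mathbb F=\mathbb F_2$, and $\bH_{kl}$ moves the top $n_{kl}$ bits of its argument to the bottom positions and discards the others. Let $F_k(\ell)$ be the entropy of the top $\ell$ bits of $E_k$ given $Q$. Then $F_k(0)=0$, and the increments of $F_k$ lie in $[0,1]$. Independent biased bits attain every such function.

The term $\bH_{12}G_2$ masks all but the top $(n_{11}-n_{12})^+$ bits of $E_1$ in the first argument of \eqref{eq:r2}. The bounds \eqref{eq:rho} on $R_1$ therefore read
\begin{subequations}\label{eq:shift}
\begin{align}
R_1&\le\E[\max(n_{11},n_{12})-F_2(n_{12})],\\
R_1&\le\E\big[n_{12}+F_1\big(\max(n_{21},\,n_{11}-(1-S_1)n_{12})\big)-F_2(n_{12})\big],\\
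R_1&\le\E[\max(n_{11},S_2n_{21})],\\
R_1&\le\E[F_1(\max(n_{11},n_{21}))].
\end{align}
\end{subequations}
Let $\mc R_{\rm sh}$ consist of the nonnegative pairs that satisfy \eqref{eq:shift} and its mirror image for some such $F_1,F_2$. This is the capacity region for every joint law of the gains and feedback states, and all its constraints are linear.

\begin{remark}[Bursty interference with intermittent feedback]
Let the direct gains be $n_d$. Let both cross gains equal $n_c\le n_d/2$ with probability $\beta$, and vanish otherwise. Let each feedback link be on with probability $p$, independently of the gains. For the symmetric rate $R$, averaging lets us take $F_1=F_2$, and unit increments beyond level $n_c$ are best. With $r=F_1(n_c)\in[0,n_c]$, \eqref{eq:shift} becomes
\[
R\le n_d-n_c+\min\{n_c-\beta r,\ (1-\beta)r+\beta pn_c,\ r\}.
\]
Maximizing over $r$ gives the symmetric capacity
\[
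n_d-\beta n_c\max\Big\{\frac1{1+\beta},\ 1-\beta p\Big\}.
\]
For $\beta n_c>0$, the perfect-feedback value is reached exactly when $p\ge1/(1+\beta)$. At $\beta=1$ this agrees with \cite{KWD13}.
\end{remark}

\begin{remark}[Linear codes are not enough]
The entropies in \eqref{eq:rho} cannot in general be replaced by ranks. The following example uses arithmetic alignment of the kind known from compound channels \cite{GJW11}. Let $|\mathbb F|$ be a prime larger than an integer $N$, and put $B=\fl{|\mathbb F|^{1/m}}$. Let both direct matrices be the row $(1,B,\dots,B^{m-1})$, and let each cross matrix be a row drawn uniformly from $\{1,\dots,N\}^m$.

Take $E_k$ uniform on $\{0,\dots,B-1\}^m$. Its direct image has entropy $m\log B$, and its cross image has entropy at most $\log(mNB)$. By Corollary~\ref{cor:lin}, the sum capacity is at least $(2-2/m-o(1))\log|\mathbb F|$ as $|\mathbb F|\to\infty$.

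Call a code linear if the messages are uniform vectors and each input is linear in the message and the fed-back outputs, with coefficients depending on past states. For such a code, the variable $E_k$ produced by Section~\ref{sec:conv} and Corollary~\ref{cor:lin} is uniform on an affine subspace given $Q$. Let $\theta_k$ be the probability that this subspace is not a point. A cross row annihilates a given nonzero vector with probability at most $1/N$. Up to vanishing terms, \eqref{eq:r1} and the mirror image of \eqref{eq:r4} give
\[
R_1+\theta_2(1-1/N)\log|\mathbb F|\le\log|\mathbb F|,\qquad R_2\le2\theta_2\log|\mathbb F|.
\]
With the symmetric inequalities, this yields $R_1+R_2\le\frac{4N}{3N-1}\log|\mathbb F|$. Thus the sum capacity can exceed the best linear sum rate by any factor below $3/2$.
\end{remark}

\subsection{Gaussian IC with Arbitrary Fading}

Let all signals lie in $\mathbb R^m$, with
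\begin{equation}\label{eq:gauss}
Y_3=\bH_{11}X_1+\bH_{12}X_2+N_3,\qquad Y_4=\bH_{22}X_2+\bH_{21}X_1+N_4.
\end{equation}
The noises are standard Gaussian, and independent of each other, of the states and over time. The power constraint is $\frac1n\sum_i\E\|X_{k,i}\|^2\le m$. The state $S=((\bH_{kl}),S_1,S_2)$ is i.i.d.\ and may be continuous. Feedback and state knowledge are as in \eqref{eq:model}. Complex channels, unequal antenna numbers and other powers reduce to this form.

Define $\mc R_{\rm G}$ like $\mc R_{\rm lin}$, with these changes: $Q$ is arbitrary, $E_k$ takes values in $[0,1)^m$, $G_k$ is uniform on $[0,1)^m$, and
\begin{equation}\label{eq:round}
\h(\xi|C)=H(\fl{\xi}\,|S,C),
\end{equation}
the floor being taken in each coordinate. Two regions are \emph{within $g$ bits} if, whenever $(R_1,R_2)$ lies in one of them, $((R_1-g)^+,(R_2-g)^+)$ lies in the other.

\begin{theorem}\label{th:gauss}
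There is an absolute constant $c$ with the following property. Suppose that the state is known to the decoders, and with unit delay to both encoders, and that $\E\log(1+\|\bH_{kl}\|)<\infty$ for all $k,l$. Then the capacity region of \eqref{eq:gauss} with intermittent feedback is within $cm$ bits of $\mc R_{\rm G}$. For $m=1$, it is within $c$ bits of $\mc R_{\rm sh}$ with $n_{kl}=\fl{\log\max(1,|\bH_{kl}|)}$.
\end{theorem}

\textbf{Proof:} See Section~\ref{sec:gauss}.

We do not evaluate $c$. The gaps in \cite{SKD17} are explicit and need only local state knowledge, but they depend on the fading law, whereas $c$ does not.

\section{Proof of Achievability (Theorem~\ref{th:in})}\label{sec:ach}

Fix a law $P\in\mc P$. The maps $\kappa_k$ act on sequences symbol by symbol.

\textbf{Codebook Generation:} The codebook has $n$ independent levels. Level $i$ is drawn in three steps, with the draws in each step conditionally independent given the earlier steps.
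\begin{itemize}
\item[1)] For every sequence $y_0^{i-1}$, draw a symbol $v_0(y_0^{i-1})$ from $P_{V_0}$.
\item[2)] For $k=1,2$ and every $y_k^{i-1}$, draw $v_k(y_k^{i-1})$ from $P_{V_k|V_0}$, given the symbol $v_0(\kappa_k(y_k^{i-1}))$.
\item[3)] For $k=1,2$ and every $(w_k,y_k^{i-1})$, draw $x_k(w_k,y_k^{i-1})$ from $P_{X_k|V_0V_k}$, given $v_0(\kappa_k(y_k^{i-1}))$ and $v_k(y_k^{i-1})$.
\end{itemize}

\textbf{Encoding:} At time $i$, Encoder $k$ sends $X_{k,i}=x_k(W_k,Y_k^{i-1})$. Put $V_{j,i}=v_j(Y_j^{i-1})$ for $j=0,1,2$. Level $i$ is independent of the messages and of all signals before time $i$. Hence, averaged over the codebook, the tuples
\begin{equation}\label{eq:true}
(V_{0,i},V_{1,i},V_{2,i},X_{1,i},X_{2,i},Y_{1,i},\dots,Y_{4,i}),\qquad i=1,\dots,n,
\end{equation}
are i.i.d.\ with law $P$.

\textbf{Decoding:} We describe Decoder 1; Decoder 2 is symmetric. Let
\[
q(y_3,y_1,y_2|v,x_1)=\sum_{x_2}P(x_2|v_0,v_2)\,p(y_1,y_2,y_3|x_1,x_2).
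\]
By \eqref{eq:law}, this is the law of $(Y_3,Y_1,Y_2)$ given $(V,X_1)$. A \emph{path} is a pair $z=(z_1^n,z_2^n)\in\mc Y_1^n\times\mc Y_2^n$ with $\kappa_1(z_1^n)=\kappa_2(z_2^n)$, and we call this common sequence $z_0^n$. Write $v[z,i]=(v_j(z_j^{i-1}))_{j=0,1,2}$. The decoder outputs a message $w$ that maximizes
\[
\Lambda(w)=\sum_z\prod_{i=1}^n q\big(Y_{3,i},z_{1,i},z_{2,i}\,\big|\,v[z,i],\,x_1(w,z_1^{i-1})\big).
\]

\textbf{Error Analysis:} Put
\[
a(A)=H(Y_3,Y_A|V_A),\qquad a=\min_{A\in\mc A}a(A),\qquad J=H(Y_3,Y_1,Y_2|V,X_1).
\]
There is nothing to decode if $R_1=0$. By \eqref{eq:diff} and closure, it suffices to treat $R_1<a-J$. Choose $\epsilon>0$ with $R_1<a-J-9\epsilon$.

\emph{Step 1: a typical event.} Let $\mc T$ denote the messages together with the tuples \eqref{eq:true}. For each $A$, the variables $\imath_A(i)=-\log P(Y_{3,i},Y_{A,i}|V_{A,i})$ are i.i.d.\ with mean $a(A)$. Let $\mc E$ be the event that the true path contributes at least $2^{-n(J+\epsilon)}$ to $\Lambda(W_1)$ and that
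\begin{equation}\label{eq:lln}
\max_{A\in\mc A}\ \max_{t\le n}\Big|\sum_{i\le t}\big(\imath_A(i)-a(A)\big)\Big|\le n\epsilon.
\end{equation}
This event is determined by $\mc T$. By the strong law of large numbers, $\Pr[\mc E]\to1$.

\emph{Step 2: the symbols of a wrong message.} Fix $\mc T$ and $w\ne W_1$. At each level, $\mc T$ reveals five codebook entries. They include every entry from which any of the five was drawn, and the channel outputs depend on no other entries. Given $\mc T$, the levels thus remain independent, and all other entries are drawn as in the construction.

For a path $z$ and $1\le i\le n+1$, let
\[
A_i(z)=\big\{j\in\{0,1,2\}: z_j^{i-1}=Y_j^{i-1}\big\}.
\]
Agreement for $j=1$ or $j=2$ implies agreement for $j=0$, so $A_i(z)\in\mc A$. The entries $v_j(z_j^{i-1})$ with $j\in A_i(z)$ are the true ones. The remaining entries of $v[z,i]$ are unrevealed, and so is $x_1(w,z_1^{i-1})$ because $w\neq W_1$. By \eqref{eq:law}, the pair $(v[z,i],x_1(w,z_1^{i-1}))$ therefore has conditional law $P(v,x_1|V_A=V_{A,i})$, where $A=A_i(z)$. It follows that
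\begin{equation}\label{eq:mean}
\E[\Lambda(w)|\mc T]=\sum_z\prod_{i=1}^nP\big(Y_{3,i},z_{1,i},z_{2,i}\,\big|\,V_{A_i(z),i}\big).
\end{equation}

\emph{Step 3: summing over paths.} Group the paths by the sequence $(A_1,\dots,A_{n+1})$. This sequence starts at $\{0,1,2\}$ and is nonincreasing, so there are at most $(n+1)^3$ groups. Every path in a given group has $z_{j,i}=Y_{j,i}$ for all $j\in A_{i+1}$. Keeping only these constraints and summing over the other coordinates, we bound the group's contribution to \eqref{eq:mean} by
\[
\prod_{i=1}^nP\big(Y_{3,i},Y_{A_{i+1},i}\,\big|\,V_{A_i,i}\big).
\]
At most three indices have $A_{i+1}\ne A_i$, and their factors are at most $1$. The other indices form at most four intervals. On each of them $A_i$ is a constant $A$, and the factors are $2^{-\imath_A(i)}$. By \eqref{eq:lln}, the sum of $\imath_A(i)$ over an interval of length $\ell$ is at least $\ell a-2n\epsilon$. Hence, on $\mc E$,
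\[
\E[\Lambda(w)|\mc T]\le(n+1)^3\,2^{-(n-3)a+8n\epsilon}.
\]

\emph{Step 4: conclusion.} On $\mc E$, an error requires $\Lambda(w)\ge2^{-n(J+\epsilon)}$ for some $w\ne W_1$. Markov's inequality and the union bound give
\[
\Pr[\hat W_1\ne W_1]\le\Pr[\mc E^c]+(n+1)^3\,2^{3a}\,2^{-n(a-J-R_1-9\epsilon)}\longrightarrow0.
\]
The same holds for Decoder 2. So for some sequence of deterministic codebooks, the sum of the two error probabilities tends to zero. \eop

\section{Proof of the Converse (Theorem~\ref{th:cap})}\label{sec:conv}

\textbf{Auxiliary Variables:} Take any code for a separable channel. Put $V_{j,i}=Y_j^{i-1}$ for $j=0,1,2$, and write $V[i]$ for this triple. By (C1) and (C2), the law of $(W_1,W_2,Y_1^{i-1},Y_2^{i-1},Y_3^{i-1})$ is
\begin{equation}\label{eq:factor}
\prod_{k=1}^2\Big[p(w_k)\prod_{t<i}g_k(x_{k,t},y_{k,t})\Big]\cdot\mathbf 1\{\kappa_1(y_1^{i-1})=\kappa_2(y_2^{i-1})\}\cdot\prod_{t<i}p_1(y_{3,t}|x_{1,t},y_{1,t},y_{2,t}),
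\end{equation}
where $x_{k,t}=\phi_{k,t}(w_k,y_k^{t-1})$. This has two consequences.

First, sum over $y_3^{i-1}$. The result shows that $(W_1,V_{1,i})$ and $(W_2,V_{2,i})$ are independent given $V_{0,i}$. The variables at time $i$ thus have a law of the form \eqref{eq:law}.

Second, $w_2$ occurs in \eqref{eq:factor} only in a factor that depends on $(w_2,y_2^{i-1})$. So the law of $X_{2,i}$ given $(W_1,Y_3^{i-1},V[i])$ depends only on $V[i]$. Since $X_{1,i}$ is a function of $(W_1,V_{1,i})$ and the channel is memoryless,
\begin{equation}\label{eq:markov}
H(Y_{3,i},Y_{A,i}|W_1,Y_3^{i-1},V[i])=H(Y_{3,i},Y_{A,i}|V[i],X_{1,i}).
\end{equation}

\textbf{Rate Bounds:} For every $A\in\mc A$, Fano's inequality gives, with $\epsilon_n\to0$,
\begin{align*}
n(R_1-\epsilon_n)&\le I(W_1;Y_3^n,Y_A^n)\\
&=\sum_i\big[H(Y_{3,i},Y_{A,i}|Y_3^{i-1},Y_A^{i-1})-H(Y_{3,i},Y_{A,i}|W_1,Y_3^{i-1},Y_A^{i-1})\big]\\
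&\le\sum_i\big[H(Y_{3,i},Y_{A,i}|V_{A,i})-H(Y_{3,i},Y_{A,i}|V[i],X_{1,i})\big].
\end{align*}
The last step removes conditioning from the first term, adds conditioning to the second, and uses \eqref{eq:markov}.

Let $\tau$ be an independent uniform time index. Set $V_0=(\tau,V_{0,\tau})$, and take all other variables at time $\tau$. Their law lies in $\mc P$. Every nonempty $A\in\mc A$ contains $0$, and for $A=\emptyset$ we have $H(Y_3|\tau)\le H(Y_3)$. Hence $R_1-\epsilon_n\le I_1(A)$ for all $A$. By symmetry, the same law satisfies
\begin{equation}\label{eq:fano}
R_k-\epsilon_n\le\min_{A\in\mc A}I_k(A),\qquad k=1,2.
\end{equation}

\textbf{Cardinalities:} Write each of the ten quantities as
\[
I_k(A)=H(Y_{k+2},Y_A|V_A)-H(Y_{k+2},Y_A|V,X_k).
\]
The support lemma \cite[Appendix~C]{GK11} states that the averages of $d$ continuous functions on a connected compact set of distributions can be preserved by a mixture of at most $d$ points.

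Fix $v_0$ and $P(v_2,x_2|v_0)$. The entropies conditioned on $V_1$ are averages of continuous functions of $P(x_1|v_0,v_1)$. The others are unchanged if $P(x_1|v_0)$ is preserved. So $(|\mc X_1|-1)+10$ values of $V_1$ suffice. Reduce $V_2$ in the same way. Finally, every entropy except $H(Y_3)$ and $H(Y_4)$ is an average over $V_0$, and those two depend only on $P(x_1,x_2)$. So $(|\mc X_1||\mc X_2|-1)+10$ values of $V_0$ suffice.

It follows that $\mc R$ is compact. Letting $n\to\infty$ in \eqref{eq:fano} gives $\mc C\subseteq\mc R$. \eop

\section{Proof of the Gaussian Approximation (Theorem~\ref{th:gauss})}\label{sec:gauss}

\subsection{Preliminaries}

We use the two preceding proofs in a wider setting. Inputs and auxiliary variables are Borel-valued, while $Y_0,\dots,Y_4$ are countable with finite entropies. The channel also depends on a Borel-valued i.i.d.\ state $\Theta$, drawn independently at each use and then revealed to all four terminals. Every single-letter probability and entropy is conditioned on the current $\Theta$.

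Section~\ref{sec:ach} applies with $\Theta^n$ added to $\mc T$. Indeed, the codebook is still indexed by countably many histories, and the strong law needs only finite means. Section~\ref{sec:conv} applies up to \eqref{eq:fano} if (C1) and (C2) hold for each value of $\Theta$. There we give $\Theta^n$ to the decoder and append $\Theta^{i-1}$ to $V_{0,i}$. The current state adds nothing to the chain rule, since it is independent of the messages and the past.

From now on $\h$ is given by \eqref{eq:round}, vectors have dimension at most $5m$, and all implied constants are absolute. We write $a\doteq b$ if $|a-b|=O(m)$. We need three facts.
\begin{itemize}
\item[(F1)] An integer variable $Z$ has $H(Z)\le2+2\E\log(1+|Z|)$, by comparison with the law proportional to $(1+|z|)^{-2}$. Hence adding unit Gaussian noise to coordinates changes $\h$ by $O(m)$. Also, $\E\|X\|^2\le m$ implies $H(\fl X)=O(m)$.
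\item[(F2)] The vector $\fl{\xi+\eta}-\fl\xi-\fl\eta$ has entries in $\{0,1\}$. Hence $\h(\xi|C)$ changes by $O(m)$ if we add a function of $(S,C)$ to $\xi$, or subtract one block of $\xi$ from another.
\item[(F3)] If $L$ is a linear map determined by $S$ and $H(Z)=O(m)$, then $\h(L(\xi+Z)|C)\doteq\h(L\xi|C)$. To see this, condition on $Z$ and use (F2).
\end{itemize}
Let $\oplus$ denote addition modulo $1$. For $E,G\in[0,1)^m$, the vectors $E\oplus G$ and $E+G$ differ by a binary vector. If $G$ is uniform and independent of $(S,C,\xi,E)$, then (F2) and (F3) give the following form of \eqref{eq:dither}:
\begin{equation}\label{eq:dither2}
\h(L(\xi,E)|C)\doteq\h(L(\xi,E\oplus G)|C,G)\le\h(L(\xi,G)|C).
\end{equation}

\subsection{Outer Bound}

We simulate \eqref{eq:gauss} exactly with a channel of the form \eqref{eq:model}. Producing Gaussian noise from sums of dithered quantization errors is a known device \cite{HLLD24}; we give the construction that we need.

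A standard Gaussian variable has the law of $\chi\zeta$, where $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^3$ and $\zeta$ is independent and uniform on $[-1,1]$. This uniform law is a mixture of symmetric triangular laws. Give weight $1/2$ to the triangular law on $[-1,1]$. For each $j\ge1$, give weight $2^{-j-2}$ to the one on $[1-2^{1-j},1]$, and the same weight to its mirror image. At the point $1-2^{-\ell}$, $\ell\ge0$, the mixture has density
\[
2^{-\ell-1}+\sum_{j=1}^{\ell}2^{j-\ell-2}=\tfrac12,
\]
and the density is linear between consecutive such points.

A standard Gaussian variable therefore has the law of $\mu+\Delta(D'+D'')$. Here $D'$ and $D''$ are uniform on $[-\frac12,\frac12)$, and $D'$, $D''$ and $(\mu,\Delta)$ are independent. The step is $\Delta=\chi2^{-j}$, where $j\ge0$ is the index of the chosen triangle. In particular, $\E|\log\Delta|$ is a finite absolute constant.

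For real $b$, put $\langle b\rangle'=\fl{b/\Delta+D'+\frac12}$, and define $\langle b\rangle''$ likewise with $D''$. Given $(\mu,\Delta)$, the error $\langle b\rangle'-D'-b/\Delta$ is uniform on a centered unit interval, whatever $b$ is. Consequently, for all real $b_1,b_2$,
\begin{equation}\label{eq:sim}
\mu+\Delta\big(\langle b_1\rangle'+\langle b_2\rangle''-D'-D''\big)\ \sim\ \mc N(b_1+b_2,1).
\end{equation}

Use independent copies of $(\mu,\Delta,D',D'')$ for each receive antenna and each time. Let $\Theta$ consist of $S$ and the current copies. Consider the channel
\[
T_2=\langle\bH_{12}X_2\rangle'',\qquad \bar Y_3=\langle\bH_{11}X_1\rangle'+T_2,
\]
with $T_1$ and $\bar Y_4$ defined symmetrically. It has the form \eqref{eq:model} with state $\Theta$. Its entropies are finite by (F1) and the moment assumptions. By \eqref{eq:sim}, its terminals can compute Gaussian outputs and feedback, so any code for \eqref{eq:gauss} runs on it with the same error probability. By \eqref{eq:fano}, an achievable pair satisfies \eqref{eq:det} up to $\epsilon_n$, with $(\bar Y_3,\Theta)$ in place of $(Y_3,S)$ and with $\E\|X_k\|^2\le m$.

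In \eqref{eq:d4} and \eqref{eq:d5}, subtract $T_2$ from $\bar Y_3$ and drop it from the conditioning. Each quantized coordinate that occurs in the bounds is then an integer within $2$ of $\xi/\Delta$, where $\xi$ is the corresponding noiseless linear form of the inputs. Given $\Theta$, this integer leaves at most $4\Delta+2$ possibilities for $\fl\xi$, and $\fl\xi$ leaves at most $1/\Delta+5$ possibilities for it. Replacing every such integer by $\fl\xi$ thus changes the entropies by $O(m)$. After this replacement, conditioning on $\Theta$ is the same as conditioning on $S$.

By (F1) and (F3), we may next replace $X_k$ by $E_k=X_k-\fl{X_k}$ at a cost of $O(m)$. Take $Q=(U,V_1,V_2)$. Then $\alpha_2\doteq\h(\bH_{12}E_2|Q)$, and \eqref{eq:d5} is within $O(m)$ of \eqref{eq:r4}. By \eqref{eq:dither2}, the bounds \eqref{eq:d1}, \eqref{eq:d3} and \eqref{eq:d4} exceed \eqref{eq:r1}, \eqref{eq:r2} and \eqref{eq:r3} by at most $O(m)$. With the symmetric argument, $R_k\le\rho_k+O(m)$ for $k=1,2$.

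\subsection{Inner Bound}

Given $(Q,E_1,E_2)$, apply Theorem~\ref{th:in} to \eqref{eq:gauss} with $\Theta=S$, a constant $Y_0$, decoder outputs $\fl{Y_3}$ and $\fl{Y_4}$, and
\[
Y_1=\big(\fl{\bH_{21}X_1},\ S_1\fl{Y_3-\bH_{11}X_1}\big),\qquad
Y_2=\big(\fl{\bH_{12}X_2},\ S_2\fl{Y_4-\bH_{22}X_2}\big).
\]
Encoder $k$ can compute $Y_k$, and all entropies are finite by (F1). Choose $V_0=Q$, $V_k=G_k$ and $X_k=E_k\oplus G_k$. The power constraint holds because $X_k\in[0,1)^m$.

By (F1), we may delete the noises from \eqref{eq:diff} at a cost of $O(m)$. By (F2) and \eqref{eq:dither2}, the last term of \eqref{eq:diff} for user 1 is then within $O(m)$ of $\h(\bH_{12}E_2|Q)$. Now consider the first term. If $k\notin A$, then $X_k$ is uniform and independent of the other input and of the conditioning. If $k\in A$, then \eqref{eq:dither2} lets us replace $X_k$ by $E_k$.

Up to $O(m)$, the sets $\emptyset$ and $\{0\}$ therefore give \eqref{eq:r1}, and $\{0,1\}$ gives \eqref{eq:r2}. For $\{0,2\}$ and $\{0,1,2\}$, the first term contains the block $\bH_{12}E_2$. Subtract it from the received block, using (F2). It is conditionally independent of the blocks that involve user 1, so its entropy cancels the last term. What remains is \eqref{eq:r3} and \eqref{eq:r4}, respectively. By symmetry, the rates $(\rho_k-O(m))^+$ are jointly achievable.

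\subsection{One Antenna}

Let $m=1$, and fix $S$. For $E\in[0,1)$, the integer $\fl{\bH_{kl}E}$ and the first $n_{kl}$ binary digits of $E$ determine each other up to a bounded number of possibilities.

Let $G$ be uniform and independent of $(Q,E)$, and put $\ell=(n_{11}-n_{12})^+$. The integer $\fl{\bH_{11}E+\bH_{12}G}$ determines the first $\ell$ digits of $E$ up to a bounded number of possibilities. Given $Q$ and at least $\ell$ leading digits, its entropy is $n_{12}+O(1)$. Indeed, it then takes $O(2^{n_{12}})$ values, and its entropy given $E$ is at least $n_{12}-O(1)$.

Let $F_k(\ell)$ be the entropy of the first $\ell$ digits of $E_k$ given $Q$. These observations, with (F2) when $S_1=1$, show that the expressions \eqref{eq:rho} are within $O(1)$ of the right sides of \eqref{eq:shift}. Every admissible $F_k$ is attained by independent digits, each equal to $1$ with probability at most $1/2$. Thus $\mc R_{\rm G}$ and $\mc R_{\rm sh}$ are within $O(1)$ bits. \eop

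\begin{thebibliography}{99}
\bibitem{EGC82} A.~El Gamal and M.~H.~M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{HK81} T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{ST11} C.~Suh and D.~Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{YT11} S.~Yang and D.~Tuninetti, ``Interference channel with generalized feedback (a.k.a.\ with source cooperation): Part I: Achievable region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KWD13} C.~Karakus, I.-H. Wang and S.~Diggavi, ``Interference channel with intermittent feedback,'' arXiv:1305.3265, 2013.
\bibitem{KWD15} C.~Karakus, I.-H. Wang and S.~Diggavi, ``Gaussian interference channel with intermittent feedback,'' arXiv:1408.4590, 2014.
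\bibitem{Z14} A.~Zaidi, ``Achievable regions for interference channels with generalized and intermittent feedback,'' arXiv:1409.1144, 2014.
\bibitem{WSDV13} I.-H. Wang, C.~Suh, S.~Diggavi and P.~Viswanath, ``Bursty interference channel with feedback,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{VMA14} A.~Vahid, M.~A. Maddah-Ali and A.~S. Avestimehr, ``Capacity results for binary fading interference channels with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{VC16} A.~Vahid and R.~Calderbank, ``When does spatial correlation add value to delayed channel state information?'' arXiv:1606.07036, 2016.
\bibitem{VV12} C.~S. Vaze and M.~K. Varanasi, ``The degrees of freedom region and interference alignment for the MIMO interference channel with delayed CSI,'' arXiv:1101.5809, 2011.
\bibitem{VV13} C.~S. Vaze and M.~K. Varanasi, ``The degrees of freedom region of the MIMO interference channel with Shannon feedback,'' arXiv:1109.5779, 2011.
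\bibitem{TMPS13} R.~Tandon, S.~Mohajer, H.~V. Poor and S.~Shamai, ``Degrees of freedom region of the MIMO interference channel with output feedback and delayed CSIT,'' arXiv:1109.5373, 2011.
\bibitem{SKD17} J.~Sebastian, C.~Karakus and S.~Diggavi, ``Approximate capacity of fast fading interference channels with no instantaneous CSIT,'' arXiv:1706.03659, 2017.
\bibitem{ADT11} A.~S. Avestimehr, S.~Diggavi and D.~Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{LKEC11} S.~H. Lim, Y.-H. Kim, A.~El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KOP16} R.~Kolte, A.~\"Ozg\"ur and H.~Permuter, ``Cooperative binning for semideterministic channels,'' arXiv:1508.05149, 2015.
\bibitem{MAT12} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
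\bibitem{BE14} B.~Bandemer and A.~El Gamal, ``Communication with disturbance constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{W82} F.~M.~J. Willems, ``The feedback capacity region of a class of discrete memoryless multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{TT07} E.~Telatar and D.~Tse, ``Bounds on the capacity region of a class of interference channels,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{D80} G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Information and Control}, vol.~46, 1980.
\bibitem{GJW11} T.~Gou, S.~A. Jafar and C.~Wang, ``On the degrees of freedom of finite state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{GK11} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{HLLD24} M.~Hegazy, R.~Leluc, C.~T. Li and A.~Dieuleveut, ``Compression with exact error distribution for federated learning,'' in \emph{Proc. AISTATS}, 2024.
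\end{thebibliography}

\end{document}
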